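# Competitive Game Learning Without Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosin and Belew showed that competition finds a perfect game strategy in time polynomial in $\lg|\mathcal H|$, $\lg|\mathcal X|$ and the specification number $k$. Their two learners have unequal tasks. The first returns one strategy that defeats a given set of opponents, while the second must assemble a team of strategies that defeat the opponents between them. We ask what competition can achieve when the second learner also returns a single strategy.

With a randomized first-player learner, the optimal time is $\exp\big((1+o(1))\sqrt{\ln k\,\ln|\mathcal X|}\big)$, up to a factor $\lg|\mathcal H|$. The optimal algorithm (Theorem 6) trains each new second-player strategy against a short sliding window of opponents. For fixed $k$, even teams of size $k-1$ require superpolynomial time. With worst-case learners the problem is strictly harder, even after transitive chains are accounted for. As an application, we determine the cost of learning unions of concepts from a consistency oracle.

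## 1 Introduction

A competitive algorithm improves its play by repeatedly asking for strategies that defeat earlier ones. In the framework of Rosin and Belew [10], the first player has a perfect strategy, so one strategy can always defeat all past opponents. The second player may need as many as $k$ strategies to expose the flaws of all imperfect opponents. The second-player learner is therefore required to return a covering set, which we call a *team*.

To build a team, a learner must work out which opponents share a weakness. Rosin and Belew note that this is demanding, and reduce it to finding a strategy that defeats as many opponents as possible. That is still more than they ask of the first player. We consider a *solo* learner, which returns one strategy defeating all the given opponents, or reports that there is none. The work of grouping the opponents then falls to the competitive algorithm.

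The cost of this work is governed by
$$\tau=\sqrt{\ln k\,\ln|\mathcal X|}.$$
The table gives the time needed to solve a game, omitting factors of $\lg|\mathcal H|$. Here $\ell$ is the length of the longest transitive chain, and $o(1)$ refers to $\ln|\mathcal X|/\ln k\to\infty$.

| First-player learner | Second-player learner | Teams of size $k$ [10] | Solo learner |
|---|---|---|---|
| uniform | uniform or worst-case | polynomial | $e^{(1+o(1))\tau}$ |
| worst-case | uniform | polynomial | $e^{\Theta(\tau)}$ |
| worst-case | worst-case | $O(k\ell)$ | not bounded by $\ell^{O(1)}e^{O(\tau)}$ |

Section 2 sets out the model and discusses earlier work. Section 3 proves the lower bounds. Section 4 examines two simple algorithms, and Section 5 gives the optimal one, together with an application to concept learning. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Definition of Games

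A game has finite sets $\mathcal H$ and $\mathcal X$ of first-player and second-player strategies, and names a winner for each pair. A strategy *defeats a set* if it defeats every member. We assume that some $h\in\mathcal H$ is *perfect*, meaning that it defeats $\mathcal X$.

A *teaching set* is a subset of $\mathcal X$ that contains a winner against each imperfect $h$. The *specification number* is the least size of a teaching set. Throughout, $k$ is an upper bound on it, with $2\le k\le|\mathcal X|$.

A *transitive chain* is a sequence $h_1,\dots,h_\ell$ such that, for each $i$, some team of at most $k$ second-player strategies contains a winner against each of $h_1,\dots,h_i$ and against none of the later members.

### 2.2 Framework for Learning

The first-player learner $L_1$ is given $A\subseteq\mathcal X$ and returns a strategy defeating $A$.

A second-player learner $L_2$ of *capacity* $k'$ is given $B\subseteq\mathcal H$ and a number $i\le k'$. It returns an $i$-tuple containing a winner against each member of $B$, and *fails* if no such tuple exists. The learners of [10] have capacity at least $k$. A *solo* learner has capacity 1.

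A learner is *uniform* if each answer is an independent uniform choice among the correct answers. A *worst-case* learner may give any correct answer. Following [10], $L_1$ meets the *$(p,q)$-randomization criterion* if the following holds for every $A$. Let $V$ be the set of strategies defeating $A$. Calls to $L_1(A)$ are independent draws from a distribution that gives probability at least $q/|V|$ to each of at least $p|V|$ members of $V$. A uniform learner has $p=q=1$.

A *competitive algorithm* may be randomized. It knows $k,p,q$ and upper bounds on $|\mathcal H|$ and $|\mathcal X|$, which may replace the true sizes in all our upper bounds. It obtains strategies only from the learners, and can pass them only strategies it has obtained. It may play such strategies against each other for free, and has no other access to the game. It *solves* the game when it obtains a perfect strategy $h$, which it can recognize because $L_2$ fails on $\{h\}$.

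*Time* is the number of calls to the learners. Failed calls, which play no role in [10], are counted. Otherwise an algorithm could build teams at no cost by testing all partitions of the opponents.

### 2.3 Related Work

The closest technique is that of Patel and Vempala [9], which follows work of Alman, Patel and Servedio [1]. They learn intersections of $k$ halfspaces with margin $\rho$ in $\mathbb R^n$ in time $\exp(O(\sqrt{n\log(1/\rho)\log k}))$, up to polynomial factors. They guess a few examples that violate the same halfspace, and then sample a random consistent halfspace. The square root in our bounds comes from the same balance. In their method the cost of guessing is multiplied by the number of halfspaces needed. We make the two costs add, and we allow the consistent answer to be chosen adversarially. The lower bounds cited in [9] are cryptographic or concern statistical queries, and match up to logarithmic factors in the exponent. In our model the lower bound is unconditional and matches the leading constant.

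Learning and game solving with oracles are studied in [2, 4, 6, 8, 11]. Those oracles either optimize, or search a class that contains the target. A solo learner does neither.

Our sliding window is a form of the Gibbs sampler [5]. We use its stationarity, and need no bound on its mixing time.

## 3 Competitive Algorithm Performance

### 3.1 Capacity and Specification Number

We first show that any capacity below $k$ is expensive. For $1\le k'<k$, define
$$c=\ln\frac{k}{k'}+(k'-1)\ln\frac{1-1/k'}{1-1/k},$$
where the second term is zero if $k'=1$. This is $k'$ times the relative entropy between coins of biases $1/k'$ and $1/k$, so $c>0$. Also $\ln(k/k')-1\le c\le\ln k$. The Chernoff–Hoeffding bound [7] gives
$$\Pr[\mathrm{Bin}(k'r,1/k)\ge r]\le e^{-cr}.$$

**Theorem 1** *Let $r\ge2$ be an integer with $N=\lfloor e^{cr}\rfloor\ge20k^2r$. Suppose both learners are uniform and $L_2$ has capacity $k'<k$. For every competitive algorithm there is a game with $|\mathcal H|=N+1$, $\ln|\mathcal X|\le cr^2$ and specification number at most $k$, on which the expected time is $\Omega(N/(k^2r))$.*

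**Proof:** Let $\mathcal H$ consist of $1,\dots,N$ and one perfect strategy. Give each of $1,\dots,N$ one of $k$ colors, independently and uniformly. For each color, $\mathcal X$ contains a *teacher* that defeats exactly the strategies of that color. For each $r$-subset of $\{1,\dots,N\}$, it contains a *decoy* that defeats exactly that subset. The teachers form a teaching set, and $|\mathcal X|=\binom Nr+k\le N^r$.

Consider an *ideal run* of $T=\lfloor N/(20k^2r)\rfloor$ calls, in which the learners ignore the teachers and the perfect strategy. This run is independent of the colors. We couple the real run to it, and bound the chance of a first disagreement at each call.

The decoys obtained defeat at most $Tkr\le N/2$ strategies in all. So a real call to $L_1$ returns the perfect strategy with probability at most $2/N$. Otherwise its answer has the ideal distribution.

For a call $L_2(B,i)$, let $B'$ consist of the first $\min(|B|,ir)$ members of $B$. The probability that some color occurs $r$ or more times in $B'$ is at most $ke^{-cr}\le k/N$. Suppose no color does.

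If $|B|>ir$, a tuple containing a teacher defeats fewer than $ir=|B'|$ members of $B'$. A tuple of decoys defeats at most $ir$ members of $B$. So both the real and the ideal call fail.

If $|B|\le ir$, each teacher defeats fewer than $r$ members of $B$. In a correct tuple it can therefore be replaced by any of at least $N-r\ge N/2$ decoys. Hence at most a fraction $2/N$ of the correct tuples have a given teacher in a given position. The real answer contains a teacher with probability at most $2k^2/N$, and otherwise has the ideal distribution.

The runs thus disagree with probability at most $3k^2T/N<1/2$. Averaged over colorings, the expected time is at least $T/2$, so this also holds for some fixed coloring. $\Box$

For a solo learner, $c=\ln k$. Given a bound on $|\mathcal X|$, take $r=\lfloor\sqrt{\ln|\mathcal X|/\ln k}\rfloor$. The theorem applies once $r\ge10$, and gives time $\Omega(e^\tau/(k^3r))=e^{(1-o(1))\tau}$.

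### 3.2 Worst-case Strategy Learning Algorithms

With teams, worst-case learners solve a game using $O(k\ell)$ strategies [10]. One might hope that solo learners need only the product of the two costs seen so far, $\ell^{O(1)}e^{O(\tau)}$. This is false already for $k=2$.

**Theorem 2** *Let $b\ge60$ and $1\le d\le b$ be integers. For every competitive algorithm there is a game with*
$$k=2,\qquad|\mathcal H|=2^{bd}+1,\qquad\lg|\mathcal X|=10b^2d,\qquad\ell\le(7bd)^{d+1},$$
*and there are deterministic learners, with $L_2$ solo, for which the expected time is $\Omega(2^{bd}/d)$.*

**Proof:** The learners will release the first-player strategies in order, one per call. The difficulty is that $L_2$ must answer whenever it can, even if every answer defeats strategies not yet released. We arrange the decoys in levels so that such a question is hard to find.

*The game.* Put $K=2^b$ and $N=K^d$. For $0\le j<d$ put
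$$R_j=bd+2d(d-1-j),$$
and let $R=R_0\le3bd$. Since $b\ge60$, we have $R^2\le9b^4\le\sqrt K$.

As before, $\mathcal H$ consists of $1,\dots,N$ and a perfect strategy. There are two random colors, each with its teacher. Each $h\le N$ also has labels $\lambda_0(h),\dots,\lambda_{d-1}(h)$, uniform in $\{1,\dots,K\}$. All colors and labels are independent.

A *block of height $j$* is an interval $\{iK^j+1,\dots,(i+1)K^j\}$. The value of $\lambda_j$ divides it into $K$ *cells of height $j$*. Write $t<N$ in base $K$ as $t_{d-1}\cdots t_0$. Then $\{1,\dots,t\}$ splits, from left to right, into $t_{d-1}$ blocks of height $d-1$, then $t_{d-2}$ blocks of height $d-2$, and so on. Call these the *blocks of $t$*.

A *decoy of type $t$* is a collection of cells from the blocks of $t$ that has, for every $j$, at most $R_j$ cells of height $j$ or more. It defeats exactly the members of its cells. It is named by $t$ and by the blocks and labels of its cells.

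Fewer than $dK^2\le K^3$ cells are available to each type. So the number of teachers and decoys is at most $2+NK^{3R}\le2^{10b^2d}$. Pad $\mathcal X$ to this size with strategies that always lose.

*Transitive chains.* The colors, and the cells of each height, give $d+1$ partitions of $\{1,\dots,N\}$. A team of two defeats a union of at most $2R$ classes of these partitions.

Let $\ell_i$ be the greatest length of a sequence in which each nonempty initial segment is cut out by a union of at most $2R$ classes from $i$ fixed partitions. Then $\ell_0=0$. In such a sequence, some class $C$ contains at least a fraction $1/(2R)$ of the members. Keep only these, and delete the last one. A union that cuts out a segment ending before the deleted member cannot use $C$. The other classes of the same partition miss everything we kept. The kept sequence therefore needs only $i-1$ partitions, and $\ell_i\le2R(\ell_{i-1}+1)$. It follows that $\ell\le(2R+1)^{d+1}\le(7bd)^{d+1}$.

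*The learners.* $L_1(A)$ returns the least $h\le N$ that defeats $A$, or the perfect strategy if there is none. $L_2(B)$ finds the least type for which a decoy defeats $B$, and returns the decoy of that type consisting of just the cells that meet $B$. If no decoy defeats $B$, it returns a teacher if it can.

In the *ideal run*, call number $u+1$, if made to $L_2$, considers only decoys of type at most $u$. By induction, after $u<N$ calls the algorithm holds only first-player strategies in $\{1,\dots,u\}$ and decoys of type at most $u$. Call $\lambda_j(h)$ *exposed* if the block of height $j$ containing $h$ lies within $\{1,\dots,u\}$. The next set $B$ passed to $L_2$ is determined by the algorithm's coins and the exposed labels. Condition on these.

The real answer differs from the ideal one only if no decoy of type at most $u$ defeats $B$, but some other strategy does. So assume that no such decoy exists. Then $|B|>bd$, because any $bd$ cells from the blocks of $u$ form a decoy. Hence a teacher defeats $B$ with probability at most $2^{-bd}=1/N$.

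*Later decoys.* Suppose a decoy of type $t>u$ defeats $B$. Let $j$ be the highest position at which the digits of $t$ and $u$ differ. The blocks of $u$ of height at least $j$ are also blocks of $t$. The next block $I$ of $t$ has height $j$. It contains $u+1$ and the rest of $\{1,\dots,u\}$.

Let $m$ be the number of cells in the shared blocks that meet $B$, and put $a=R_j-m$. The decoy must contain all $m$ of them. So these cells obey the limits for heights $j$ and above, $a\ge0$, and $\lambda_j$ takes at most $a$ values on $B\cap I$.

If $j=0$, then $B\cap I$ is empty, and the $m$ cells form a decoy of type $u$ defeating $B$. If $j\ge1$ and $|B\cap I|\le a+2d$, add to them one cell from the lower blocks of $u$ for each member of $B\cap I$. The total is at most $R_j+2d=R_{j-1}$, so again a decoy of type $u$ defeats $B$. Both cases contradict our assumption. Hence $j\ge1$ and $|B\cap I|>a+2d$.

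Now $I$ and $a$ depend on $t$ only through $j$. The labels $\lambda_j$ on $I$ are not exposed, since $u+1\in I$. Among the first $a+2d\le R$ members of $B\cap I$, at least $2d$ must repeat an earlier label. For each $j$, this has probability at most
$$R^{2d}(R/K)^{2d}\le K^{-d}=1/N.$$

Adding over the teachers and $j=1,\dots,d-1$, each call causes a first disagreement with probability at most $d/N$. With probability at least $1/2$, the real run follows the ideal one for $\lfloor N/(2d)\rfloor$ calls, and obtains no perfect strategy. Averaging gives a fixed game. $\Box$

Write $n=\lg|\mathcal X|$, so that $\tau=\Theta(\sqrt n)$ here. For fixed $d$, the chain length is polynomial in $n$, and the time is $2^{\Omega(\sqrt{dn})}$ with an absolute implied constant. For $d=b$, the time is $2^{\Omega(n^{2/3})}$, although $\ell$ is only $2^{O(n^{1/3}\lg n)}$.

## 4 Two Simple Competitive Algorithms

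From now on $L_2$ is a solo learner unless stated otherwise, and
$$r=\Big\lceil\sqrt{\ln|\mathcal X|/\ln k}\,\Big\rceil.$$
Thus $k^r\le ke^\tau$, $|\mathcal X|^{1/r}\le e^\tau$ and $r\ln k\le2\tau$.

### 4.1 Independent Guesses

We sketch this method only as motivation. It is the method of [9], expressed in terms of games.

Draw $r$ strategies from a uniform $L_1(A)$ and pass them to $L_2$. With probability at least $k^{-r}$, one member of the teaching set defeats them all, and the call succeeds. A strategy that defeats a fraction $\rho$ of the remaining opponents defeats all $r$ draws with probability $\rho^r$. So answers with $\rho$ far below $|\mathcal X|^{-1/r}/k$ account for few of the successes.

This calls for roughly $|\mathcal X|^{1/r}$ successes at a price of $k^r$ each. The product is about $e^{2\tau}$, the square of the lower bound, and no other choice of $r$ improves it.

### 4.2 All Small Sets

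If $L_2$ is uniform, a short list of opponents is enough, however they are chosen.

**Theorem 3** *With a worst-case $L_1$ and a uniform solo $L_2$, every game can be solved in expected time $e^{O(\tau)}\ln(2|\mathcal H|)$.*

**Proof:** Put $w=|\mathcal X|^{1/r}$, and let $X_B$ be the set of strategies that defeat $B$. An attempt starts with $A=\emptyset$ and lasts $kr$ rounds. In each round, take every set $B$ of fewer than $r$ first-player strategies from this attempt that has not yet been treated. Treat it by calling $L_2(B)$ a total of $\lceil w\ln(2|\mathcal H|(ek)^r)\rceil$ times and adding the answers to $A$. End the round by calling $L_1(A)$.

At most $(ek)^r$ sets are treated. By a union bound, the following holds with probability at least $1/2$: whenever $B$ is treated and $X_B\ne\emptyset$, every $h$ that loses to at least a fraction $1/w$ of $X_B$ loses to one of the answers.

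Suppose this holds, and all $kr$ answers of $L_1$ are imperfect. One member of the teaching set defeats $r$ of them, say $g_1,\dots,g_r$ in order of arrival. Let $B_i=\{g_1,\dots,g_i\}$. Since $g_i$ defeats all the answers for $B_{i-1}$, we have $|X_{B_i}|<|X_{B_{i-1}}|/w$. So $|X_{B_r}|<|\mathcal X|/w^r=1$, a contradiction.

Each attempt therefore succeeds with probability at least $1/2$, and takes the stated time. $\Box$

## 5 The Sliding Window Competitive Algorithm

### 5.1 Reusing a Successful Guess

Call a sequence of first-player strategies *beatable* if a single second-player strategy defeats all of them. The method of Section 4.1 pays heavily for a beatable sequence and then discards it. We keep it, and replace its members one at a time.

Define
$$s=\lceil\sqrt r\,\rceil,\qquad W=k^{s+1},\qquad M=4(r+s)W,\qquad\epsilon=\frac1{8M},\qquad J=\lceil8|\mathcal X|^{1/r}\rceil.$$
Let $D$ be a distribution on imperfect strategies. The procedure $\mathrm{Slide}(D,m)$ runs as follows, and outputs every strategy that $L_2$ returns.

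1. Draw $m$ strategies from $D$ and pass them to $L_2$. Repeat until a call succeeds. The successful sequence becomes the *window*.
2. Perform $Jm$ *slides*. In a slide, drop the oldest member of the window. Then draw $h$ from $D$ and pass $L_2$ the remaining $m-1$ members together with $h$, repeating until a call succeeds. Append the successful $h$.

The window length must be chosen so that slides are cheap. Let $P_m$ be the probability that $m$ independent draws from $D$ are beatable. Some member of the teaching set defeats a set of probability at least $1/k$, so $P_m\ge k^{-m}$. Hence
$$\prod_{m=r+1}^{r+s}\frac{P_{m-1}}{P_m}=\frac{P_r}{P_{r+s}}\le k^{r+s}\le W^s.$$
So some $m\in\{r+1,\dots,r+s\}$ has $P_{m-1}/P_m\le W$. Call such an $m$ *good* for $D$.

**Lemma 4** *Let $m$ be good for $D$, and let $L_2$ be any solo learner. The expected number of draws in $\mathrm{Slide}(D,m)$ is at most*
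$$E=(r+s)(k^{r+s}+JW).$$
*With probability at least $1/4$, the strategies that lose to some output have total $D$-probability greater than $\epsilon$.*

**Proof:** Let $\mu$ be the law of $m$ independent draws conditioned on being beatable. Step 1 takes $m/P_m\le mk^m$ draws in expectation, and produces a window with law $\mu$.

For a sequence $g$ of length $m-1$, let $f(g)$ be the probability that one more draw extends it to a beatable sequence. Suppose the window has law $\mu$ before a slide. Since $\mu$ is invariant under reordering, dropping the oldest member leaves $g$ with probability $D^{m-1}(g)f(g)/P_m$. Each admissible $h$ is then appended with probability $D(h)/f(g)$. So the new window again has law $\mu$. Given $g$, the slide takes $1/f(g)$ draws in expectation. Its overall expected number of draws is therefore
$$\sum_{g:\,f(g)>0}\frac{D^{m-1}(g)}{P_m}\le\frac{P_{m-1}}{P_m}\le W.$$
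This proves the bound $E$. The windows depend only on which calls succeed, so the choices made by $L_2$ cannot affect them.

Successive windows may be strongly dependent. We show that they make progress anyway, because a window that is renewed quickly must have been selected from a short list of fresh draws.

Group the slides into $J$ *sweeps* of $m$ slides each, so that a sweep replaces the whole window. Regard the draws as read from an infinite tape of independent samples. Fix a sweep, and let $U$ be the set of strategies that lose to some output produced before it starts. The next $M$ entries of the tape are independent of the past. Put
$$\rho=\frac{(8|\mathcal X|)^{-1/r}}{M}.$$
For $x\in\mathcal X$, let $U_x$ be the set of strategies outside $U$ that lose to $x$. Consider three events.

(a) The sweep uses more than $M$ draws. By Markov's inequality, this has unconditional probability at most $mW/M\le1/4$.

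(b) $D(U)\le\epsilon$, and one of the next $M$ entries lies in $U$. This has probability at most $M\epsilon=1/8$.

(c) For some $x$ with $D(U_x)\le\rho$, at least $m$ of the next $M$ entries lie in $U_x$. Since $m\ge r$, this has probability at most $|\mathcal X|(M\rho)^m\le1/8$.

Call the sweep *productive* if it starts with $D(U)\le\epsilon$ and increases $D(U)$ by more than $\rho$. Suppose $D(U)\le\epsilon$ and none of the three events occurs. The final window of the sweep consists of $m$ of the next $M$ entries, all outside $U$. Whichever $x$ the learner returns for this window, it has $D(U_x)>\rho$. So the sweep is productive.

Let $\alpha$ be the probability that $D(U)\le\epsilon$ still holds when the procedure ends. Since $U$ only grows, each sweep is productive with probability at least $\alpha-1/2$. But the number of productive sweeps never exceeds
$$\epsilon/\rho+1\le2|\mathcal X|^{1/r}\le J/4.$$
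Hence $J(\alpha-1/2)\le J/4$, and $\alpha\le3/4$. $\Box$

One successful guess now removes a fraction $\epsilon=e^{-o(\tau)}$ of the opponents, where in Section 4.1 it removed about $e^{-\tau}$. Repetition removes nearly all of them.

**Lemma 5** *Let $0<\delta\le1/2$. There is a procedure $\mathrm{Cover}(D,\delta)$ that makes at most*
$$\delta^{-1}\ln(1/\delta)\,e^\tau k^{O(\sqrt r)}$$
*draws from $D$ and calls to $L_2$, and returns a set $Y\subseteq\mathcal X$. With probability at least $1/2$, the strategies that defeat $Y$ have total $D$-probability at most $\delta$.*

**Proof:** Put $z=\lceil\epsilon^{-1}\ln(1/\delta)\rceil$. Start with $Y=\emptyset$ and perform $16z$ rounds. In a round, let $D'$ be $D$ conditioned on defeating the current $Y$, sampled by rejection. Run $\mathrm{Slide}(D',m)$ for each $m\in\{r+1,\dots,r+s\}$, abandoning any run that needs more than $8E/\delta$ draws from $D$. Then add all outputs to $Y$.

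Suppose the surviving probability exceeds $\delta$ at the start of a round. The run with a good $m$ needs at most $E/\delta$ draws from $D$ in expectation, so it is abandoned with probability at most $1/8$. By Lemma 4, with probability at least $1/8$ the round multiplies the surviving probability by at most $1-\epsilon$.

After $z$ such rounds the surviving probability is at most $\delta$. The expected number of rounds needed is at most $8z$, so $16z$ suffice with probability at least $1/2$.

There are at most $128zsE/\delta$ draws, and no more calls than draws. Each of $r$, $s$, $k^s$, $W$ and $1/\epsilon$ is $k^{O(\sqrt r)}$, while $k^r\le ke^\tau$ and $J\le9e^\tau$. This gives the stated bound. $\Box$

### 5.2 Using a Randomized Strategy Learning Algorithm

The *sliding window competitive algorithm* sets $\delta=pq/4$, starts with $A=\emptyset$, and proceeds in phases. A phase first calls $L_1(A)$ a total of $\lceil1/\delta\rceil$ times. It then runs Cover, using calls to $L_1(A)$ as draws, and adds the resulting set $Y$ to $A$. Each strategy obtained from $L_1$ is also passed alone to $L_2$, and the algorithm stops if that call fails.

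**Theorem 6** *Suppose $L_1$ meets the $(p,q)$-randomization criterion, and $L_2$ is any solo learner. The sliding window competitive algorithm solves every game in expected time at most*
$$\frac{\ln(4/pq)}{p^2q}\,\ln(2|\mathcal H|)\,\exp\Big(\big(1+O(r^{-1/2})\big)\sqrt{\ln k\,\ln|\mathcal X|}\Big).$$

**Proof:** Fix a phase. Let $V$ be the set of strategies defeating $A$, and let $D_0$ be the distribution of $L_1(A)$. We show that, with probability at least $1/2$, the phase either solves the game or removes a fraction $p/2$ of $V$.

If $D_0$ gives the perfect strategies probability at least $\delta$, the initial calls find one with probability at least $1-1/e$.

Otherwise, let $D$ be $D_0$ conditioned on being imperfect. The imperfect draws are independent samples from $D$. So the phase performs $\mathrm{Cover}(D,\delta)$, unless it is cut short by a perfect draw. By Lemma 5, with probability at least $1/2$, either the game is solved or the strategies defeating $Y$ have $D_0$-probability at most $2\delta=pq/2$. In the second case, at most $p|V|/2$ strategies of probability at least $q/|V|$ survive. There were at least $p|V|$ of them, so at least $p|V|/2$ are removed.

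Since $V$ always contains a perfect strategy, it can shrink in this way at most $(2/p)\ln|\mathcal H|$ times. The expected number of phases is therefore $O(p^{-1}\ln(2|\mathcal H|))$. Lemma 5 bounds the time of each phase. Finally, $r\ln k\le2\tau$ gives $k^{O(\sqrt r)}=e^{O(\tau/\sqrt r)}$. $\Box$

By Theorem 1, the leading constant 1 in the exponent is optimal, even when $L_2$ is uniform. A learner of any capacity can be used as a solo learner, so the two theorems also apply to small teams.

**Corollary 7** *Let $L_1$ be uniform and let $L_2$ have capacity $k'<k$. Up to a factor $\lg|\mathcal H|$, the optimal time is*

1. *$\exp(\Theta(\sqrt{\ln|\mathcal X|}))$ for every fixed $k$, even if $k'=k-1$;*
2. *$e^{(1+o(1))\tau}$ if $k\to\infty$, $k'=k^{o(1)}$ and $\ln k=o(\ln|\mathcal X|)$.*

**Proof:** The upper bounds are Theorem 6. For the lower bounds, use Theorem 1 with $\lfloor\sqrt{\ln|\mathcal X|/c}\rfloor$ in place of $r$. In the first case $c$ is a positive constant, and in the second $c=(1-o(1))\ln k$. $\Box$

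### 5.3 Concept Learning

A *consistency oracle* for a finite class $\mathcal C$ takes labelled points and returns a concept that agrees with them, or fails if there is none. Suppose a learner can access $\mathcal C$ only through such an oracle, and the target is a union of $k$ members of $\mathcal C$.

**Corollary 8** *In the worst case over classes, oracles and distributions, the number of random examples plus oracle calls needed to reach error $1/10$ with probability $2/3$ is*
$$\exp\big((1+o(1))\sqrt{\ln k\,\ln|\mathcal C|}\big)$$
*as $\ln|\mathcal C|/\ln k\to\infty$. The upper bound uses unions of members of $\mathcal C$ as hypotheses. The lower bound allows arbitrary hypotheses.*

**Proof:** Let $\Lambda$ bound the draws and calls in three runs of Cover with $\delta=1/20$ and $|\mathcal X|\le|\mathcal C|$. Draw $O(\Lambda\ln|\mathcal C|)$ examples, and let $\mathcal X$ consist of the concepts containing none of the negative ones. There are at most $(|\mathcal C|+1)^\Lambda$ unions of at most $\Lambda$ concepts. By the usual union bound [3], with probability at least $9/10$, every such union from $\mathcal X$ has false positives of probability at most $1/20$.

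Say that a concept defeats the positive points it contains. The $k$ target concepts form a teaching set, and the oracle, with the negative examples appended to each call, is a solo learner. Run Cover three times on fresh positive examples and output the union of the results. Allow $O(\Lambda)$ further examples for this, stopping early if the positives run out.

If positives have probability below $1/20$, false negatives cost at most $1/20$ in any case. Otherwise the examples suffice with probability at least $9/10$, and some run succeeds with probability at least $7/8$. The total failure probability is below $1/3$.

For the lower bound, take the uniform distribution on $N=k^t$ points, with $t\ge3$. Independently, make each point negative with probability $1/2$, and otherwise give it one of $k$ random colors. Let $\mathcal C$ consist of the color classes and all sets of at most $t$ points, so that $\ln|\mathcal C|\le t^2\ln k$. The target is the union of the color classes.

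When a consistent call has at most $t$ positive points, the oracle returns exactly those points. Compare it with an ideal oracle that also fails on all other calls. Even given the target, $t+1$ specified points share a color with probability at most $1/N$. So the two oracles agree for $N/10$ calls with probability at least $9/10$. The ideal oracle reveals nothing about the target. After $N/10$ examples, at least $9N/10$ labels are still independent fair coins, and the error exceeds $1/10$ with probability $1-o(1)$. $\Box$

## 6 Open Questions and Future Directions

Theorem 2 has no matching upper bound. Asking for single counterexamples solves any game in $O(|\mathcal X|)$ calls, because no answer can be repeated. We do not know whether worst-case solo learners allow time $\ell^{O(1)}|\mathcal X|^{o(1)}$ for fixed $k$, or whether $2/3$ is the right exponent.

Two leading constants also remain open. One is the constant in Theorem 3. The other concerns capacities comparable to $k$, where our bounds on the exponent are $\sqrt{c\ln|\mathcal X|}$ and $\sqrt{\ln k\ln|\mathcal X|}$. Our algorithm never requests a team, so an algorithm that does may come closer to the lower bound.

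## 7 Conclusion

Teams are necessary for polynomial-time competitive learning, and for fixed $k$ they must reach the full specification number. Without them, a randomized first-player learner still allows subexponential time, with exponent asymptotic to $\sqrt{\ln k\ln|\mathcal X|}$. This is achieved by finding one group of opponents with a common weakness, and then renewing the group one member at a time.
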